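# Minimax memory–accuracy tradeoff of online nonparametric smoothing along unknown directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** An online kernel estimator keeps one running sum and smooths equally in all directions. We determine how much memory is needed to do better. The target is the value at a fixed point of a density, or of a regression function with bounded responses and a known design density bounded above and below near that point. Locally, the function is Hölder of order $\beta$ and depends on $d<p$ unknown linear combinations of the $p$ variables, where $p,d,\beta$ are fixed and known. Among all procedures that read $n$ independent observations once and keep $B\ge C\log n$ bits, the minimax rate is, up to logarithmic factors,

$$\max\Big\{n^{-\frac{\beta}{2\beta+d}},\ \min\Big[\big(nB^{\frac{p-d}{p-1}}\big)^{-\frac{\beta}{2\beta+p}},\ \big(n^{\frac dp}B^{1-\frac dp}\big)^{-\frac{\beta}{2\beta+d}}\Big]\Big\}.$$

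The same rate governs tests of the value at the point. With $n^{o(1)}$ bits, the index structure does not improve the exponent of the scalar-bandwidth online estimator. The offline rate requires about $n^{\min\{1,(p-1)/(2\beta+d)\}}$ bits.

**Keywords:** bandwidth matrix; memory constraint; minimax rate; multi-index model; online updating

**2020 Mathematics Subject Classification:** 62G20, 62C20

## 1 Introduction

When observations arrive too quickly to be archived, a smoother must absorb each one into a summary and then discard it. Recursive kernel estimators do this by giving every observation its own bandwidth [1]. Hall and Patil [2] and Kong and Xia [3] showed that the resulting loss against the offline kernel estimator is only a constant factor. Chen and Guo [4] studied asymptotic normality, pointwise tests and bandwidth selection for these estimators, which they call ONLINE. Their aim is inference with as little storage as possible.

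The bandwidth in [4] is a scalar, a restriction noted in their Section 4.1. The estimator therefore converges at the rate $n^{-\beta/(2\beta+p)}$ for smoothness $\beta$, which is slow even for the five lags used in their experiments. The usual remedy is a bandwidth matrix, which stretches the kernel along directions in which the function hardly varies. If only $d$ directions matter, Stone's dimension reduction principle [5] suggests the rate $n^{-\beta/(2\beta+d)}$. Offline, ignorance of the directions costs a logarithmic factor [6–8]. Online, it seems harmless as well, since the directions and the running sum together fit into $O(\log n)$ bits. The question is whether the directions can be found within such a budget.

The known memory bounds do not settle this question. Those for one-pass nonparametric regression [9,10] concern the whole function and have the order of the number of coefficients that describe it. Our target is a single number. Shamir [11] and Dagan and Shamir [12] bound the product of memory and sample size for detecting one of $J$ alternatives. The bound in [12] is the closest to ours. It is sharp up to logarithms for pairwise uncorrelated alternatives of strength at most about $J^{-3}$. Our alternatives can be much stronger, they are correlated when $d>1$, and the answer is in general not a function of that product. Other bounds concern parities, planted structures or a hidden direction as the dimension grows [13–17].

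We obtain the minimax rate, up to logarithms, for every fixed $p$, $d$ and $\beta$ and every budget $B\ge C\log n$. The result covers densities, and regression with bounded responses and known design density. It shows that the loss from online updating is a power of $n$ once the orientation of the kernel is unknown. For $p\ge 2\beta+d+1$, estimating one number at the offline rate takes essentially as much memory as storing the data.

The lower bound rests on an energy inequality for capped likelihood ratios of the memory state. Truncating large likelihood ratios is an idea of Raz [13,14]. We also use Maurey's sampling method at several scales, as in work on the restricted isometry property [18]. The two memory-dependent exponents come from two classical results of integral geometry: the spectrum of the spherical Radon transform [19] and the Busemann–Straus–Grinberg section inequality [20].

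Section 2 treats density estimation and testing, and Section 3 treats regression. Section 4 gives algorithms that attain the rate. Section 5 evaluates it in examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Density estimation and testing

### 2.1 Multi-index density model

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^p$. Take the point of interest to be $x_0=0$, and let $\Omega$ be the unit ball, of volume $|\Omega|$. Fix integers $1\le d<p$ and numbers $\beta>0$ and $L\ge\max(|\Omega|,1/|\Omega|)$, all known.

Let $k$ be the largest integer smaller than $\beta$. The Hölder ball $\Sigma(\beta,L)$ consists of the functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$.

**A1** On $\Omega$ we have $f(x)=g(Ux)$, for an unknown $g\in\Sigma(\beta,L)$ and an unknown $d\times p$ matrix $U$ with orthonormal rows.

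Nothing is assumed outside $\Omega$. The positive constants $c,C,n_0$ may change from line to line and never depend on $n$ or $B$.

### 2.2 Online procedures with $B$ bits

A *$B$-bit procedure* for observations $Z_1,\dots,Z_n$ has states $M_t\in\{0,1\}^B$, with $M_0$ fixed and

$$M_t=F_t(M_{t-1},Z_t,\zeta).\tag{1}$$

Here $\zeta$ is an arbitrary random seed independent of the data. The output is a function of $(M_n,\zeta)$. The measurable maps $F_t$ are unrestricted and may depend on $n$. Only the memory carried between observations is counted.

The ONLINE estimator of [3,4], tuned to smoothness $\beta$, is

$$\tilde f_n(x_0)=\frac1n\sum_{i=1}^n h_i^{-p}K(X_i/h_i),\qquad h_i=i^{-1/(2\beta+p)}.\tag{2}$$

We take $K$ bounded and supported in $\Omega$, with integral one and vanishing moments of orders $1,\dots,k$. After its summands are rounded, (2) is a $C\log n$-bit procedure.

### 2.3 Asymptotic properties of the best online density estimator

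Define

$$r_{\rm off}=n^{-\frac{\beta}{2\beta+d}},\qquad r_{\rm sum}=\big(nB^{\frac{p-d}{p-1}}\big)^{-\frac{\beta}{2\beta+p}},\qquad r_{\rm raw}=\big(n^{\frac dp}B^{1-\frac dp}\big)^{-\frac{\beta}{2\beta+d}},$$

and

$$r_{n,B}=\max\{r_{\rm off},\min(r_{\rm sum},r_{\rm raw})\}.\tag{3}$$

The subscripts refer to offline estimation, to storing running sums and to storing raw observations.

**Theorem 2.1** For all $n\ge n_0$ and $B\ge C\log n$,

$$c\,r_{n,B}(\log n)^{-5}\le\inf_{\hat f}\sup_f \mathrm E_f|\hat f-f(x_0)|\le C\,r_{n,B}(\log n)^{2(p-d)},$$

where $\hat f$ ranges over $B$-bit procedures and $f$ over densities satisfying A1.

If $p\le2\beta+d+1$, the rate is $r_{\rm sum}$ until it reaches $r_{\rm off}$. Otherwise there are three regimes. The rate is $r_{\rm sum}$ for $B\le n^{b_0}$, $r_{\rm raw}$ for $n^{b_0}\le B\le n$, and $r_{\rm off}$ for $B\ge n$, where

$$b_0=\frac{2\beta(p-1)}{p(p-d-1)-2\beta}.$$

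**Corollary 2.1** Let $B=B_n\ge C\log n$.

(i) Under A1, the rate $r_{\rm off}$ is attainable up to a power of $\log n$ if and only if $B_n\ge n^{\min\{1,(p-1)/(2\beta+d)\}}$ up to a power of $\log n$.

(ii) Let a class contain all densities satisfying A1 with $d=1$. Suppose that its members agree on $\Omega$ with functions in one $p$-variate Hölder ball of order $\beta$. If $B_n=n^{o(1)}$, the minimax risk over this class is $n^{-\beta/(2\beta+p)+o(1)}$, and (2) attains this exponent.

Thus, with subpolynomial memory, no data-driven bandwidth matrix improves the worst-case exponent of a scalar bandwidth over such a class.

### 2.4 Hypothesis test of the density at a point

Fix $0<\theta_0\le1/(2|\Omega|)$ and consider the problem studied in [4],

$$\mathrm H_0:f(x_0)=\theta_0\quad\text{vs}\quad \mathrm H_1:f(x_0)\ne\theta_0,$$

with both hypotheses restricted by A1.

**Theorem 2.2** Let $n\ge n_0$ and $B\ge C\log n$.

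(i) There is a $B$-bit test of level $2/n$ whose power is at least $1-2/n$ whenever $|f(x_0)-\theta_0|\ge C r_{n,B}(\log n)^{2(p-d)}$.

(ii) Every $B$-bit test of level $\alpha_0$ has power at most $2\alpha_0+C(\log n)^{-2}$ at some density with $|f(x_0)-\theta_0|\ge c\,r_{n,B}(\log n)^{-5}$.

## 3 Nonparametric regression and testing

Let $(X_i,Y_i)$ be independent and identically distributed, with

$$Y_i=m(X_i)+\varepsilon_i,\qquad \mathrm E(\varepsilon_i\mid X_i)=0.$$

**A2** We have $|Y_i|\le1$. The design density $f$ is known, and $1/L\le f\le L$ on $\Omega$. On $\Omega$ we have $m(x)=g(Ux)$, with unknown $g$ and $U$ as in A1.

### 3.1 Asymptotic properties of the best online regression estimator

**Theorem 3.1** Fix any design density allowed by A2. For all $n\ge n_0$ and $B\ge C\log n$,

$$c\,r_{n,B}(\log n)^{-5}\le\inf_{\hat m}\sup \mathrm E|\hat m-m(x_0)|\le C\,r_{n,B}(\log n)^{2(p-d)}.$$

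The infimum is over $B$-bit procedures, and the supremum is over the distributions with this design that satisfy A2.

### 3.2 Hypothesis test of the regression function at a point

**Theorem 3.2** Fix $\theta_0\in(-1,1)$ and any design density allowed by A2. Under A2, both parts of Theorem 2.2 hold for $\mathrm H_0:m(x_0)=\theta_0$, with $m(x_0)$ in place of $f(x_0)$.

## 4 Algorithms

Put $\lambda=\log n$. Let $\tilde Y_i=1$ in the density model and $\tilde Y_i=Y_i/f(X_i)$ in the regression model. The estimator uses kernels of width about $h$ in $d$ directions and about $Ah$ in the others. The memory determines the largest usable aspect ratio $A\ge1$.

### 4.1 Selection of the orientation

We express kernels of all orientations through a common set of $O(A^{p-1})$ statistics. The frequency partition below is of ridgelet type [21]. The last step follows methods for estimating a linear functional over a union of convex sets [22,23].

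Put $\Delta=1/(Ah)$ and $H=\lambda Ah$. Fix a smooth radial function $0\le\chi\le1$ that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$.

(Ⅰ) Take $\{|\xi|<\Delta\}$ as one cell. For each $j\ge1$ with $2^{j-1}\le2A$, partition the unit sphere into $O(2^{j(p-1)})$ sets of diameter at most $2^{-j}$. Divide the shell $2^{j-1}\Delta\le|\xi|<2^j\Delta$ into cells according to the set containing $\xi/|\xi|$. This gives $O(A^{p-1})$ cells, which cover $\{|\xi|\le2/h\}$.

(Ⅱ) For a set $D$ of frequencies, let

$$K_D(x)=\frac{e^{-|x|^2/(2H^2)}}{(2\pi)^p}\int_D\chi(h\xi)\cos(\xi^{\rm T}x)\,d\xi,\qquad T(D)=\frac1n\sum_{i=1}^n\tilde Y_iK_D(X_i)1\{|X_i|\le\lambda H\}.$$

Since $T$ is additive, its values on cells determine its values on unions of cells.

(Ⅲ) Choose a $1/(2A)$-net $\mathcal N$ of the $d$-dimensional subspaces, in the operator norm of their projections, with $|\mathcal N|\le CA^{p^2}$. Let $D(V)$ be the union of the cells containing a point within distance $2\Delta$ of $V$. Report

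$$\hat\theta=\min_{V\in\mathcal N}\max_{V'\in\mathcal N}T\big(D(V)\cup D(V')\big),\tag{4}$$

clipped to $[-L,L]$.

### 4.2 Choice of the parameters and of the storage

With $r=r_{n,B}$, set

$$h=r^{1/\beta},\qquad A_0=(nr^2h^p)^{-1/(p-d)},\qquad A=\max(1,A_0/\lambda^3).\tag{5}$$

If $A=1$ or $r\ge r_{\rm sum}$, keep one running sum for each cell. Otherwise, keep the pairs $(X_i,\tilde Y_i)$ with $|X_i|\le\lambda H$, and report zero if the memory overflows. Summands and stored coordinates are rounded to multiples of $n^{-C}$ for a large constant $C$.

## 5 Numerical illustration

Table 1 is computed from (3), not simulated. It uses $\beta=2$, which corresponds to the bandwidth exponent in [4], and a single unknown direction.

**Table 1.** The exponent $e$ in $r_{n,B}=n^{-e+o(1)}$ for $\beta=2$ and $d=1$. An asterisk marks storage of raw observations.

| $p$ | $B=C\log n$ | $B=n^{1/4}$ | $B=n^{1/2}$ | $B=n^{3/4}$ | Memory for $e=0.4$ |
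|---|---|---|---|---|---|
| 2 | 0.333 | 0.400 | 0.400 | 0.400 | $n^{1/5}$ |
| 3 | 0.286 | 0.357 | 0.400 | 0.400 | $n^{2/5}$ |
| 5 | 0.222 | 0.278 | 0.333 | 0.389 | $n^{4/5}$ |
| 10 | 0.143 | 0.179 | 0.220\* | 0.310\* | $n$ |

## 6 Conclusions

Under A1 or A2, the tradeoff has a simple form up to logarithms. At accuracy $r$, a memory of $B$ bits can orient a kernel of aspect ratio

$$\max\{B^{1/(p-1)},(r^2B)^{1/d}\},$$

as long as the kernel fits in $\Omega$. Running sums give the first term and raw observations give the second. No other use of the memory improves the exponent of the resulting risk. We have not determined the exact logarithmic factors, or the tradeoff when $\beta$ or the design density is unknown.

## Appendix

Throughout, $\lambda=\log n$ and $n$ is large. Lemmas A.1–A.3 give a general bound on the power of a $B$-bit test. Lemmas A.4 and A.5 supply the geometry.

Let $P_0$ and $P_j=(1+\phi_j)P_0$, $1\le j\le J$, be probability measures with bounded $\phi_j$. Let $\mu_j>0$ be weights summing to one. On $\mathbb R^J$ write

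$$\langle v,w\rangle=\sum_j\mu_jv_jw_j,\qquad \|v\|_q^q=\sum_j\mu_j|v_j|^q.$$

Products, minima and inequalities of vectors are coordinatewise. In Lemmas A.1–A.3 the seed in (1) is fixed, expectations are under $P_0$, and $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$.

Starting from $\rho_0=(1,\dots,1)$, define

$$\bar\rho_t=\mathrm E[\rho_{t-1}(1+\phi(Z_t))\mid M_t],\qquad \rho_t=\min(\bar\rho_t,2),\qquad \kappa_t=\bar\rho_t-\rho_t.$$

Thus $\rho_t$ is a vector of likelihood ratios capped at every step, and $\kappa_t\ge0$ is the part removed. Both are functions of $M_t$. For an integer interval $I$ put

$$S_I=\sum_{t\in I}\rho_{t-1}\phi(Z_t),\qquad \Gamma_I=\sum_{t\in I}\kappa_t,$$

and write $S_t,\Gamma_t$ when $I=[1,t]$.

**Lemma A.1** For every $j$ and every set $D$ of states,

$$P_j(M_n\in D)\le2P_0(M_n\in D)+\mathrm E\Gamma_{n,j}.\tag{6}$$

Moreover,

$$\mathrm E\|\Gamma_n\|_1+\tfrac12\mathrm E\|\Gamma_n\|_2^2\le\sum_{t=1}^n\mathrm E\langle\kappa_t,S_t\rangle.\tag{7}$$

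**Proof** If $\eta$ is bounded and $\mathcal F_{t-1}$-measurable, then $\mathrm E[\eta\mid M_{t-1},Z_t]=\mathrm E[\eta\mid M_{t-1}]$. Since $M_t$ is a function of $(M_{t-1},Z_t)$, induction gives

$$\rho_t=\mathrm E[1+S_t-\Gamma_t\mid M_t].\tag{8}$$

For the same reason, the vector $\ell_t$ of true likelihood ratios of $M_t$ satisfies $\ell_t=\mathrm E[\ell_{t-1}(1+\phi(Z_t))\mid M_t]$. Hence $\ell_t\ge\rho_t$. By (8), $\mathrm E(\ell_n-\rho_n)=\mathrm E\Gamma_n$. Together with $\rho_n\le2$, this proves (6).

Where $\kappa_{t,j}>0$ we have $\rho_{t,j}=2$. Multiplying (8) by $\kappa_{t,j}$ therefore gives

$$\mathrm E[\kappa_{t,j}(1+\Gamma_{t,j})]=\mathrm E[\kappa_{t,j}S_{t,j}].$$

Sum over $t$, use $\sum_t\kappa_{t,j}\Gamma_{t,j}\ge\Gamma_{n,j}^2/2$, and average over $j$. ∎

For the next two lemmas, assume $\lambda\le B\le n$ and $J\le n^{c_0}$ with $c_0$ fixed. Put $a=\lambda^{-6}$ and $w_0=1/(B\lambda^6)$. Assume that there are functions $\psi_j$ of $P_0$-mean zero, with $|\phi_j|\le a$ and $|\psi_j|\le a$, and a number $\Lambda$ such that the following hold.

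**(C1)** $\mathrm E\|\phi(Z)-\psi(Z)\|_2^2\le\Lambda$.

**(C2)** $\mathrm E\langle v,\psi(Z)\rangle^2\le\Lambda\|v\|_2^2/B$ for all $v$.

**(C3)** If $v\ge0$, $\|v\|_1=1$ and $W(z)=\langle v,\psi(z)^2\rangle$, then $\mathrm E[W(Z)1\{W(Z)>w_0\}]\le\Lambda\|v\|_2^2$.

The first two conditions limit what running sums can collect. The third limits the information in observations that are individually worth storing.

**Lemma A.2** Fix an interval $I\subset[1,n]$ and a set of at most $2^B$ nonnegative vectors. With probability at least $1-2n^{-10}$, every $v$ in this set satisfies

$$\sum_{t\in I}\langle v,\rho_{t-1}\psi(Z_t)\rangle\le C\lambda^3\sqrt{|I|\Lambda}\,\|v\|_2+C\lambda^{-2}\|v\|_1.$$

**Proof** By homogeneity, assume $\|v\|_1=1$. Let $W$ be as in (C3), and put

$$G_t(z)=\langle v,\rho_{t-1}\psi(z)\rangle,\qquad \sigma=\sqrt{|I|\Lambda}\,\|v\|_2,\qquad u_0=\frac1{B\lambda^2}.$$

Sums and counts over $t$ refer to $I$. We have $|G_t|\le2a$ and $\int G_t\,dP_0=0$. Applying (C2) to $v\rho_{t-1}$ gives

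$$\sum_t\int G_t^2\,dP_0\le4\sigma^2/B.\tag{9}$$

Let $T$ be the smallest number $2^iu_0$, $i\ge0$, that is at least $(\sigma+\lambda^{-2})/B$.

*Step 1: the part below $T$.* The inequality $e^{\min(x,1)}\le1+x+x^2$ holds for all real $x$. Therefore the partial products of

$$\exp\Big\{T^{-1}\min(G_t(Z_t),T)-T^{-2}\int G_t^2\,dP_0\Big\}$$

form a supermartingale. Use (9), Markov's inequality and a union bound over the given vectors. With probability at least $1-n^{-10}$, all of them satisfy

$$\sum_t\min(G_t(Z_t),T)\le\frac{4\sigma^2}{BT}+T(B+10\lambda)\le C(\sigma+\lambda^{-2}).\tag{10}$$

*Step 2: a counting principle.* Fix an integer $s\ge1$. For each $\mathbf j\in\{1,\dots,J\}^s$, let $D_t(\mathbf j)$ be a subset of the sample space determined by $\mathcal F_{t-1}$ and not depending on $v$. The partial products of

$$2^{1\{Z_t\in D_t(\mathbf j)\}}e^{-P_0(D_t(\mathbf j))}$$

form a supermartingale. Hence, with probability at least $1-n^{-11}$, all $\mathbf j$ satisfy

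$$\#\{t:Z_t\in D_t(\mathbf j)\}\le2\sum_tP_0(D_t(\mathbf j))+Cs\lambda.$$

Fix data in this event and fix $v$. Draw $j_1,\dots,j_s$ independently with probabilities $\mu_jv_j$, and denote their law by $P'$. Suppose that $P'(z\in D_t(\mathbf j))$ is at least $1/2$ for $z$ in a set $D_t^-$, and at most $1/n$ for $z$ outside a set $D_t^+$. Averaging the last display over $\mathbf j$ gives

$$\#\{t:Z_t\in D_t^-\}\le4\sum_tP_0(D_t^+)+Cs\lambda.\tag{11}$$

The event on which this holds does not depend on $v$.

*Step 3: two counts.* Let $u$ range over the numbers $2^iu_0\le2a$ with $i\ge0$, and $w$ over the numbers $2^iw_0\le1$ with $i\ge2$. Each takes $O(\lambda)$ values. Define

$$\hat G_t(z)=\frac1s\sum_{i=1}^s\rho_{t-1,j_i}\psi_{j_i}(z),\qquad \hat W(z)=\frac1s\sum_{i=1}^s\psi_{j_i}(z)^2.$$

Their $P'$-means are $G_t(z)$ and $W(z)$. If $s\ge C\lambda a^2/y$, the multiplicative Chernoff bounds give, at each $z$,

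$$P'(\hat W>2y)\le\frac1n\ \text{ if }W\le y,\qquad P'(\hat W\le2y)\le\frac1n\ \text{ if }W>4y.\tag{12}$$

For $w\le a^2$, take $s=\lceil C\lambda a^2/w\rceil$ and $D_t(\mathbf j)=\{\hat W>w/2\}$. By (12), we may apply (11) with $D_t^-=\{W>w\}$ and $D_t^+=\{W>w/4\}$. Since $w/4\ge w_0$, condition (C3) gives

$$\#\{t:W(Z_t)>w\}\le C(\sigma^2+\lambda^2a^2)/w.\tag{13}$$

For $w>a^2$ this count is zero.

Next put $y=w+au$, and take

$$s=\lceil C\lambda y/u^2\rceil,\qquad D_t(\mathbf j)=\{\hat G_t>3u/4,\ \hat W\le2y\}.$$

Since $y\ge au$, we have $y/u^2\ge a^2/y$, so (12) applies. The summands of $\hat G_t$ are bounded by $2a$ and have second moment at most $4W$. Bernstein's inequality therefore gives $P'(|\hat G_t-G_t|\ge u/4)\le1/n$ wherever $W\le4y$. Wherever $W>4y$, (12) gives $P'(z\in D_t(\mathbf j))\le1/n$.

We may thus apply (11) with $D_t^-=\{G_t>u,\ W\le w\}$ and $D_t^+=\{G_t>u/2\}$. By (9),

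$$\#\{t:G_t(Z_t)>u,\ W(Z_t)\le w\}\le C\Big(\frac{\sigma^2}{Bu^2}+\frac{\lambda^2a}{u}+\frac{\lambda^2w}{u^2}\Big).\tag{14}$$

We have used $O(\lambda^2)$ families of sets. So (13) and (14) hold for all $u,w,v$ with probability at least $1-n^{-10}$.

*Step 4: the part above $T$.* Classify the times with $G_t(Z_t)>T$ by the grid value $u\ge T$ for which $u<G_t(Z_t)\le2u$. Subdivide them according to whether $W(Z_t)\le4w_0$ or $w<W(Z_t)\le2w$. Note that $\sigma^2/(Bu)\le\sigma$.

By (14), the sum of $G_t(Z_t)$ over a class with $W\le4w_0$ is at most

$$C(\sigma+\lambda^2a+\lambda^2w_0/u).$$

By (13) and (14), the sum over a class with $w<W\le2w$ is at most

$$C(\sigma+\lambda^2a)+Cu\min\Big\{\frac{\lambda^2w}{u^2},\frac{\sigma^2+\lambda^2a^2}{w}\Big\}\le C(\lambda\sigma+\lambda^2a),$$

where we bounded the minimum by the geometric mean. There are $O(\lambda^2)$ classes, and $\sum_u\lambda^2w_0/u\le2\lambda^{-2}$. The total is at most $C(\lambda^3\sigma+\lambda^{-2})$. Adding (10) completes the proof. ∎

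**Lemma A.3** Under the same conditions, every set $D$ of states satisfies

$$\sum_j\mu_jP_j(M_n\in D)\le2P_0(M_n\in D)+C\lambda^8n\Lambda+n^{-1}.$$

**Proof** By (6), it suffices to bound $\mathrm E\|\Gamma_n\|_1$. Let $(I,I')$ range over the left and right halves of dyadic integer intervals, intersected with $[1,n]$ and both nonempty. There are $n-1$ such pairs, on $O(\lambda)$ scales. Each pair of times $s<t$ lies in exactly one $I\times I'$. Bounding the terms with $s=t$ directly, we obtain

$$\sum_t\langle\kappa_t,S_t\rangle\le2a\|\Gamma_n\|_1+\sum_{(I,I')}\langle\Gamma_{I'},S_I\rangle.$$

Put $v_I=\mathrm E[\Gamma_{I'}\mid\mathcal F_{\max I}]$, so that $\mathrm E\langle\Gamma_{I'},S_I\rangle=\mathrm E\langle v_I,S_I\rangle$. By the Markov property, $v_I$ is a function of $M_{\max I}$. It therefore takes at most $2^B$ values. Also $0\le v_I\le n$, because $\kappa_t\le2a$.

Split $\phi=\psi+(\phi-\psi)$ in $S_I$. Lemma A.2 applies to the first part, and its exceptional event contributes at most $2n^{-8}$ to the expectation. The second part is a sum of martingale differences, whose expected squared norm is at most $4|I|\Lambda$ by (C1). The Cauchy–Schwarz and Jensen inequalities now give

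$$\mathrm E\langle\Gamma_{I'},S_I\rangle\le C\lambda^3\big(|I|\Lambda\,\mathrm E\|\Gamma_{I'}\|_2^2\big)^{1/2}+C\lambda^{-2}\mathrm E\|\Gamma_{I'}\|_1+2n^{-8}.$$

On one scale the intervals are disjoint. Since $\kappa_t\ge0$, on each scale we have $\sum\|\Gamma_{I'}\|_q^q\le\|\Gamma_n\|_q^q$ for $q=1,2$. Apply Cauchy–Schwarz on each scale, sum over the scales and use (7):

$$\mathrm E\|\Gamma_n\|_1+\tfrac12\mathrm E\|\Gamma_n\|_2^2\le\frac C\lambda\mathrm E\|\Gamma_n\|_1+C\lambda^4\big(n\Lambda\,\mathrm E\|\Gamma_n\|_2^2\big)^{1/2}+2n^{-7}.$$

The middle term on the right is at most $\frac12\mathrm E\|\Gamma_n\|_2^2+C\lambda^8n\Lambda$. For large $n$ we have $C/\lambda\le1/2$, and the claim follows. ∎

We turn to the geometry. Let $dV$ denote the invariant probability measure on the $d$-dimensional subspaces of $\mathbb R^p$. Let $\pi_V$ be the uniform probability on the unit sphere of $V$, and $\pi$ the uniform probability on $\mathbb S^{p-1}$. The spherical Radon transform $\mathcal Ru(V)=\int u\,d\pi_V$ is a contraction from $L^2(\pi)$ to $L^2(dV)$. We use two published results.

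**Lemma A.4** (i) (See [19].) The operator $\mathcal R^*\mathcal R$ multiplies spherical harmonics of degree $l$ by $\tau_l$, where $\tau_l=0$ for odd $l$ and

$$\tau_{2i}=\frac{(1/2)_i\,((p-d)/2)_i}{(d/2)_i\,((p-1)/2)_i},\qquad (x)_i=x(x+1)\cdots(x+i-1).$$

In particular, $\tau_l\le C(1+l)^{1-d}$.

(ii) (Busemann–Straus–Grinberg inequality, in the functional form of [20].) If $F:\mathbb R^p\to[0,1]$ is integrable, then

$$\int\Big(\int_{V^\perp}F\Big)^pdV\le C\Big(\int_{\mathbb R^p}F\Big)^{p-d}.$$

Fix a smooth probability density $\nu$ supported in $[1,2]$. For $0<h\le1$ define

$$g_V(x)=\iint e^{\mathrm it\omega^{\rm T}x/h}\,\nu(t)\,dt\,\pi_V(d\omega).$$

If the orthonormal rows of $U$ span $V$, then $g_V(x)=g_*(Ux/h)$. Here $g_*$ is a fixed real radial Schwartz function on $\mathbb R^d$, with $|g_*|\le g_*(0)=1$.

For $A\ge1$, let $\mathcal H$ be the heat operator on $\mathbb S^{p-1}$ at time $A^{-2}$. It is a self-adjoint Markov operator, and it multiplies harmonics of degree $l$ by $e_l=\exp\{-l(l+p-2)/A^2\}$. Let it act on a function on $\mathbb R^p$ separately on each sphere about the origin. Put

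$$\tilde g_V=(1-\mathcal H)^pg_V,$$

so that $|\tilde g_V|\le2^p$.

**Lemma A.5** With norms of $v$ taken with respect to $dV$,

$$\int\!\!\int_\Omega(g_V-\tilde g_V)^2\,dx\,dV\le Ch^pA^{p-d},\tag{15}$$

$$\int_\Omega\Big(\int v(V)\tilde g_V(x)\,dV\Big)^2dx\le Ch^pA^{1-d}\|v\|_2^2.\tag{16}$$

If $v\ge0$, $\|v\|_1=1$ and $\tilde W=\int v(V)\tilde g_V^2\,dV$, then for every $w>0$,

$$\int_\Omega\tilde W\,1\{\tilde W>w\}\,dx\le Ch^pw^{-(p-d)/d}\|v\|_2^2.\tag{17}$$

**Proof** Define

$$\mathcal Eu(x)=\iint e^{\mathrm it\omega^{\rm T}x/h}u(\omega)\nu(t)\,dt\,\pi(d\omega).$$

Plancherel's theorem in polar coordinates gives $\|\mathcal Eu\|_{L^2(\mathbb R^p)}^2=Ch^p\|u\|_{L^2(\pi)}^2$. The Funk–Hecke formula gives $\mathcal H\mathcal E=\mathcal E\mathcal H$. Consequently,

$$\int v\,g_V\,dV=\mathcal E\mathcal R^*v,\qquad \int v\,\tilde g_V\,dV=\mathcal E(1-\mathcal H)^p\mathcal R^*v.$$

The second operator has squared norm at most $Ch^p\sup_l\tau_l(1-e_l)^{2p}$. Since $1-e_l\le\min(1,Cl^2/A^2)$, Lemma A.4(i) gives (16).

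The left side of (15) is at most the squared Hilbert–Schmidt norm of $\mathcal E\{1-(1-\mathcal H)^p\}\mathcal R^*$. The harmonics of degree $l$ form a space of dimension at most $C(1+l)^{p-2}$, and $1-(1-e_l)^p\le pe_l$. This squared norm is therefore at most

$$Ch^p\sum_{l\ge0}(1+l)^{p-d-1}e^{-2l^2/A^2}\le Ch^pA^{p-d}.$$

For (17), put $Q=\{x\in\Omega:\tilde W(x)>w\}$ and $\mathcal M=2^{-p}(1+\mathcal H)^p$. Then $\mathcal M$ is a self-adjoint Markov operator, and $\tilde g_V^2\le4^p\mathcal M|g_V|$. Let $q$ be the probability density on $\mathbb R^p$ proportional to $(1+|x|^2)^{-p}$, and put $q_h=h^{-p}q(\cdot/h)$. The $d$-dimensional marginal of $q$ is proportional to $(1+|y|^2)^{-(p+d)/2}$. Since $g_*$ is a Schwartz function,

$$|g_V(x)|\le Ch^d\int_{V^\perp}q_h(x-z)\,dz.$$

The function $F=q_h*\mathcal M1_Q$ takes values in $[0,1]$ and has integral $|Q|$. By Hölder's inequality and Lemma A.4(ii),

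$$w|Q|\le\int_Q\tilde W\le Ch^d\int v(V)\Big(\int_{V^\perp}F\Big)dV\le Ch^d\|v\|_{p/(p-1)}|Q|^{1-d/p}.$$

Interpolation gives $\|v\|_{p/(p-1)}^p\le\|v\|_1^{p-2}\|v\|_2^2=\|v\|_2^2$. Also $\|v\|_2\ge1$. Hence

$$|Q|\le Ch^pw^{-p/d}\|v\|_2^{2/d}\le Ch^pw^{-p/d}\|v\|_2^2.$$

Since $p/d>1$, integrating this tail bound proves (17). ∎

**Proof of the lower bounds in Theorems 3.1 and 3.2** Put $r=\lambda^{-5}r_{n,B}$ and $h=(C_1r)^{1/\beta}$. For a large constant $C_1$ and large $n$, we have $1/n\le h\le1$ and $rg_*(\cdot/h)\in\Sigma(\beta,1)$.

Under $P_0$, let $X$ have the given design density and let $Y$ be an independent uniform sign. The alternative $P_V$ has relative density $1+ry\,g_V(x)1_\Omega(x)$. All these distributions satisfy A2. The value $m(x_0)$ is zero under $P_0$ and $r$ under $P_V$. We claim that for every $B$-bit test there is a $V$ with

$$P_V(\text{reject})\le2P_0(\text{reject})+C\lambda^{-2}.\tag{18}$$

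Suppose first that $r_{n,B}=r_{\rm off}$. For any $V$, the chi-square divergence of $P_V$ from $P_0$ is at most $Cr^2h^d\le C\lambda^{-10}/n$. The total variation distance between the laws of the full sample is then at most $C\lambda^{-5}$, which proves (18).

Otherwise $r_{n,B}=\min(r_{\rm sum},r_{\rm raw})>r_{\rm off}$, and hence $B<n$. Apply Lemma A.5 with

$$A=\max\{B^{1/(p-1)},(\lambda^6r^2B)^{1/d}\}\le n.$$

Partition the subspaces into $J\le n^{c_0}$ Borel sets of diameter at most $n^{-C_2}$, discarding sets of measure zero. Let $\mu_j$ be their measures and $V_j$ representatives. Set

$$\phi_j(x,y)=ry\,g_{V_j}(x)1_\Omega(x),\qquad \psi_j(x,y)=ry\,\tilde g_{V_j}(x)1_\Omega(x).$$

These functions have mean zero and are bounded by $2^pr\le\lambda^{-6}$.

Identify vectors in $\mathbb R^J$ with step functions of $V$. Replacing $V$ by its representative changes $g_V$, $\tilde g_V$ and $\tilde W$ by at most $Cn^{-C_2}/h$, uniformly on $\Omega$. For large $C_2$, this is below both $h^{p/2}A^{(1-d)/2}$ and $w/2$, where $w=w_0/r^2\ge1/n$. Thus (15) and (16) hold for the finite family with larger constants. So does (17) at this $w$, because its new integrand is at most $2\tilde W1\{\tilde W>w/2\}$.

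We have $f\le L$ on $\Omega$, $B\le A^{p-1}$ and $1/w\le A^d$. Therefore (15)–(17) give (C1)–(C3) with

$$\Lambda=Cr^2h^pA^{p-d}.$$

By the definitions of $r_{\rm sum}$ and $r_{\rm raw}$,

$$n\Lambda\le C\Big(\frac r{r_{\rm sum}}\Big)^{2+p/\beta}+C\lambda^{6(p-d)/d}\Big(\frac r{r_{\rm raw}}\Big)^{2p/d+p/\beta}\le C\lambda^{-10}.$$

Apply Lemma A.3 for each value of the seed, and then integrate over the seed. This gives (18) for some $V_j$.

If an estimator had risk at most $r/10$ under all these distributions, the test $\{\hat m>r/2\}$ would have size at most $1/5$ and power at least $4/5$. This contradicts (18) and proves the lower bound in Theorem 3.1.

For Theorem 3.2, replace each response by $\theta_0+(1-|\theta_0|)Y$ on arrival. This preserves A2 and uses no memory. The two values of the regression function at $x_0$ become $\theta_0$ and $\theta_0+(1-|\theta_0|)r$, so (18) gives part (ii). ∎

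**Proof of the lower bounds in Theorems 2.1 and 2.2** Use the preceding construction with the uniform design on $\Omega$. On receiving $(X,Y)$, toss an independent coin with success probability $2\theta_0|\Omega|$. If it succeeds and $Y=1$, pass $X$ to the density procedure. Otherwise, pass an independent uniform point from a fixed ball disjoint from $\Omega$. The extra randomness is part of the seed, so no memory is used.

On $\Omega$, the transmitted points have density $\theta_0$ under $P_0$ and $\theta_0(1+rg_V)$ under $P_V$. Both satisfy A1, since $2\theta_0\le L$. Thus (18) proves Theorem 2.2(ii). Taking $\theta_0=1/(2|\Omega|)$ and converting an estimator into a test as above proves the lower bound in Theorem 2.1. ∎

**Proof of the upper bounds in Theorems 2.1, 2.2, 3.1 and 3.2** We use the notation of Section 4, so now $r=r_{n,B}$.

*Parameters and memory.* The inequalities $r_{\rm off}\le r\le n^{-\beta/(2\beta+p)}$ give $1\le A_0\le1/h\le n$. Hence $\lambda H\le\max(\lambda^2h,1/\lambda)\le1$, and only observations in $\Omega$ are used. For these, $|\tilde Y_i|\le L$.

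The number of cells, the kernels $K_D$ and their gradients are bounded by fixed powers of $n$. Rounding can therefore be arranged to change every $T(D)$ by at most $1/n$, with $O(\lambda)$ bits for each stored number.

If $A=1$, the running sums take $O(\lambda)$ bits. Suppose that $A>1$, so that $A=A_0/\lambda^3$. If $r\ge r_{\rm sum}$, then $A_0^{p-1}\le B$, and the sums take at most $C\lambda A^{p-1}\le B$ bits.

In the remaining case $r\ge r_{\rm raw}$, which is equivalent to $A_0^d\le r^2B$. Hence

$$n(A_0h)^p=A_0^d/r^2\le B,\qquad B\ge r^{-2}\ge n^{2\beta/(2\beta+p)}.$$

The number of observations with $|X_i|\le\lambda H=A_0h/\lambda$ is binomial, with mean at most $CB\lambda^{-2}$. The memory holds $cB/\lambda$ observations. By the Chernoff bound, it overflows with probability at most $2^{-cB/\lambda}\le1/n$.

*Stochastic error.* Let $\xi,\xi'$ lie in the same cell of shell $j$, with $\operatorname{dist}(\xi,V)\le2\Delta$. Then

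$$\operatorname{dist}(\xi',V)\le|\xi'|\big(2\Delta/|\xi|+2^{-j}\big)\le5\Delta.$$

The central cell also lies within $5\Delta$ of $V$, and all cells lie in $\{|\xi|\le4/h\}$. Each set $D$ in (4) therefore has volume

$$|D|\le Ch^{-d}\Delta^{p-d}=Ch^{-p}A^{d-p}\le Cnr^2\lambda^{3(p-d)}.$$

We have $\|K_D\|_\infty\le|D|$ and, by Plancherel's theorem, $\int K_D^2\le|D|$. In both models, each term averaged in $T(D)$ thus has absolute value and variance at most $C|D|$. Apply Bernstein's inequality and a union bound over $\mathcal N^2$. With probability at least $1-1/n$, all these sets satisfy

$$|T(D)-\mathrm ET(D)|\le C\Big(\sqrt{\lambda|D|/n}+\lambda|D|/n\Big)\le Cr\lambda^{2(p-d)}.\tag{19}$$

*Bias.* Define $F(x)=g(Ux)$ on all of $\mathbb R^p$, so that the target is $\theta=F(0)$. The Gaussian factor in $K_D$ gives

$$\mathrm ET(D)=\int_{|x|\le\lambda H}K_DF=\int_{\mathbb R^p}K_DF+O(1/n).$$

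Let $V$ be the row space of $U$. Integrating first over $V^\perp$, along which $F$ is constant, gives

$$\Big|\int e^{\mathrm i\xi^{\rm T}x}e^{-|x|^2/(2H^2)}F(x)\,dx\Big|\le CH^p\exp\{-H^2\operatorname{dist}(\xi,V)^2/2\}.$$

Choose $V_0\in\mathcal N$ within $1/(2A)$ of $V$. Then $D(V_0)$ contains every $\xi$ with $|\xi|\le2/h$ and $\operatorname{dist}(\xi,V)\le\Delta$. Since $H\Delta=\lambda$, every $D\supset D(V_0)$ satisfies

$$\int K_DF=\int K_{\mathbb R^p}F+O(1/n).$$

Write $K_{\mathbb R^p}(x)=e^{-|x|^2/(2H^2)}h^{-p}K_*(x/h)$, where $K_*$ is the Schwartz function with Fourier transform $\chi$. For a standard normal vector $N$ and a multi-index $\gamma$ with $|\gamma|\le k$,

$$\int x^\gamma K_{\mathbb R^p}(x)\,dx=(-\mathrm ih)^{|\gamma|}\,\mathrm E\big[(\partial^\gamma\chi)(hN/H)\big]=1\{\gamma=0\}+O(1/n).$$

The last equality holds because $\chi=1$ on the unit ball and $H/h\ge\lambda$. Also, $F$ differs from its Taylor polynomial of degree $k$ by at most $C|x|^\beta$, and $\int|x|^\beta|K_{\mathbb R^p}|\le Ch^\beta$. Consequently,

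$$|\mathrm ET(D)-\theta|\le Cr\qquad\text{whenever }D\supset D(V_0).\tag{20}$$

*Conclusion.* Put $\delta=Cr\lambda^{2(p-d)}$ with $C$ large. On the event (19), and in the absence of overflow, (20) gives

$$\theta-\delta\le\min_{V'\in\mathcal N}T\big(D(V')\cup D(V_0)\big)\le\hat\theta\le\max_{V'\in\mathcal N}T\big(D(V_0)\cup D(V')\big)\le\theta+\delta$$

before clipping. Clipping cannot increase the error, so $P(|\hat\theta-\theta|>\delta)\le2/n$. The risk is at most $\delta+4L/n$, which proves the upper bounds in Theorems 2.1 and 3.1.

The test that rejects when $|\hat\theta-\theta_0|>\delta$ has level $2/n$. Its power is at least $1-2/n$ when $|\theta-\theta_0|>2\delta$. This proves part (i) of Theorems 2.2 and 3.2. ∎

**Proof of Corollary 2.1** For positive constants $c_1,c_2$ depending only on $p,d,\beta$,

$$\frac{r_{\rm sum}}{r_{\rm off}}=\Big(\frac{n^{(p-1)/(2\beta+d)}}B\Big)^{c_1},\qquad \frac{r_{\rm raw}}{r_{\rm off}}=\Big(\frac nB\Big)^{c_2}.$$

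Part (i) now follows from Theorem 2.1.

If $B=n^{o(1)}$, then (3) gives $r_{n,B}=n^{-\beta/(2\beta+p)+o(1)}$. Theorem 2.1 with $d=1$ yields the lower bound in (ii). On a $p$-variate Hölder ball, the estimator (2) has bias at most $Cn^{-1}\sum_ih_i^\beta$ and variance at most $Cn^{-2}\sum_ih_i^{-p}$. Its risk is therefore $O(n^{-\beta/(2\beta+p)})$. Rounding its summands to multiples of $1/n$ preserves this order and leaves a sum that fits into $C\log n$ bits. ∎
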